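# Smoothed Error Entropy in Two-Class Problems: A Split of the Minimizer Attains the Bayes Error at Every Bandwidth

Claude

*Autonomous unpublished manuscript*

Error entropy minimization (EEM) has long been used to train classifiers, although the entropy of the discrete error can have a maximum at the optimal split. This letter studies two-class problems in which a real-valued error is smoothed by a gaussian kernel of fixed bandwidth $h>0$. The entropy is Shannon's, or Rényi's of any order in $(1,2]$. We prove that, for every distribution and every $h$, each global minimizer over all bounded outputs is almost surely a strictly increasing function of the posterior probability. One split of that output therefore attains the Bayes error. For any bounded output, the excess error of its best split is at most a distribution-free constant times the square root of its excess entropy. For Shannon's entropy and targets $\pm1$, the square of the best such constant is $(1+h^2)e^{1/h^2}$, up to absolute factors. As a consequence, suitably growing multilayer perceptrons that globally minimize the entropy of the Parzen error density, followed by an empirical split, are universally consistent at every fixed bandwidth.

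## 1 Introduction

The EEM principle trains a system by minimizing the entropy of the difference between target and output (Erdogmus & Principe, 2002). It was brought to neural classifiers by Santos, Alexandre, and Marques de Sá (2004), with Rényi's quadratic entropy, and by Silva, Marques de Sá, and Alexandre (2005), with Shannon's. Both estimate the error density with a kernel of bandwidth $h$.

Silva, Felgueiras, Alexandre, and Marques de Sá (2006) asked whether this principle can reach the Bayes error. For a univariate split with discrete error, they found that the optimal split may be a minimum or a maximum of the entropy, depending on the distance between the classes. They named multilayer perceptrons (MLPs), and the influence of $h$ on them, as the next problems. Later work analyzed single perceptrons and other particular machines (Silva, Marques de Sá, & Alexandre, 2010; Marques de Sá, Silva, Santos, & Alexandre, 2013). Li, Chen, Yoshimura, and Koike (2019) observed that EEM may drive all outputs toward one class, and changed the criterion to prevent this.

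The closest general results concern regression with the quadratic entropy. Hu, Fan, Wu, and Zhou (2013) proved consistency as $h\to\infty$, where the criterion approaches the error variance. That result applies to class labels, but not to a fixed $h$ or to Shannon's entropy. Fan, Hu, Wu, and Zhou (2016) obtained consistency for $h\to0$ when the noise is independent of the input, and for fixed $h$ with certain symmetric noises. The noise in a class label is in general neither independent of the input nor symmetric.

In this letter, we answer the two-class question for the gaussian-smoothed entropy of any order $\alpha\in[1,2]$, at every $h>0$ and with no assumption on the distribution. A global minimizer over all bounded outputs orders the inputs exactly as the posterior probability does. What remains is a univariate split of the output. We also prove a quantitative form of this statement and, for Shannon's entropy, find its dependence on $h$ up to absolute factors.

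Our bound has the form of the surrogate risk bounds of Zhang (2004) and Bartlett, Jordan, and McAuliffe (2006). Their theory does not apply here, because an entropy is not the mean of a fixed loss. Choosing a threshold after learning a score is also standard (see Narasimhan & Agarwal, 2013). The new ingredient is an ordering theorem: any finite-valued output can be turned into a correctly ordered one, by a nondecreasing map, without increasing the entropy. Its proof borrows the pooling of adjacent violators (Ayer, Brunk, Ewing, Reid, & Silverman, 1955) and the total positivity of the gaussian kernel (Karlin, 1968).

Section 2 sets up the problem, and section 3 treats outputs with finitely many values. Section 4 proves the main results and examines the bandwidth. Section 5 turns to classifiers learned from data, and section 6 concludes.

## 2 The Output Split Problem

Let $X$ take values in any measurable space, and let $T\in\{-1,1\}$ be the target. Write $\eta(x)=P(T=1\mid X=x)$, and let $P^*=\mathbb E\min(\eta,1-\eta)$ be the Bayes error. An *output* is a bounded measurable real function $f$ of $X$.

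Fix $h>0$ and $\alpha\in[1,2]$, and put $\beta=\alpha-1$. Let $K$ be the centered gaussian density of variance $h^2$. For a compactly supported probability measure $\mu$, with smoothed density $p=K*\mu$, define

$$
H(\mu)=-\int p\log p\quad(\alpha=1),\qquad H(\mu)=-\frac1\beta\log\int p^\alpha\quad(\alpha>1). \tag{2.1}
$$

Reversing the sign of the error does not change its entropy. We therefore let $\mu_f$ be the law of $f(X)-T$ and write $H(f)=H(\mu_f)$. The infimum of $H(f)$ over all outputs is denoted by $H^*$. It is finite because $p\le K(0)$.

Adding a constant to $f$ leaves $H(f)$ unchanged, so a threshold must be chosen separately. Let $P_e(f,c)$ be the probability of error of the rule that predicts $1$ when $f>c$. The error of the theoretical Stoller split of the output, with class $1$ on the right, is

$$
P_e(f)=\inf_{c\in[-\infty,\infty]}P_e(f,c).
$$

We shall control the stronger quantity

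$$
D(f)=\inf\big\{\mathbb E(\eta-\psi(f))^2:\ \psi:\mathbb R\to[0,1]\text{ nondecreasing}\big\}. \tag{2.2}
$$

The rule $\psi(f)>1/2$ has excess error at most $2\,\mathbb E|\eta-\psi(f)|$ (Devroye, Györfi, & Lugosi, 1996, theorem 2.2). It has the form $f>c$ or $f\ge c$, and the second form is a limit of the first. Hence

$$
P_e(f)-P^*\le2\sqrt{D(f)}. \tag{2.3}
$$

It is convenient to maximize a convex functional instead of minimizing $H$. Set $\ell(t)=(t^\beta-1)/\beta$, with $\ell(t)=\log t$ if $\beta=0$, and define

$$
\Phi(t)=\int_0^t\ell,\qquad J(\mu)=\int\Phi(p),\qquad g=K*\ell(p).
$$

We call $g$ the *potential* of $\mu$. One has $J=-H-1$ if $\beta=0$, and $J=e^{-\beta H}/(\alpha\beta)-1/\beta$ otherwise. Thus $dJ/dH=-\alpha^{-1}\int p^\alpha$, where $\int p^\alpha\le K(0)^\beta$. Writing $J(f)=J(\mu_f)$ and $J^*=\sup_fJ(f)$, we get

$$
J^*-J(f)\le K(0)^\beta\,\big(H(f)-H^*\big). \tag{2.4}
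$$

We use four properties of the potential. Differentiation under the integral sign is allowed throughout, since $\ell(p)$ and its derivatives grow at most polynomially.

1. By strict convexity of $\Phi$, every compactly supported probability measure $\nu$ satisfies
$$
J(\nu)\ge J(\mu)+\int g\,d(\nu-\mu), \tag{2.5}
$$
with equality only if $K*\nu=K*\mu$.

2. Moving an atom of mass $w$ located at $y$ changes $J$ at rate $w\,g'(y)$, where
$$
g'(y)=\int_0^\infty|K'(z)|\,\big[\ell(p(y+z))-\ell(p(y-z))\big]\,dz. \tag{2.6}
$$

3. The function $p(z)e^{z^2/2h^2}$ is log-convex, and $(\ell(p))''=p^\beta[\beta((\log p)')^2+(\log p)'']$. Therefore
$$
g''\ge-L,\qquad L=K(0)^\beta/h^2. \tag{2.7}
$$

4. The potential exceeds $\ell(0+)\in[-\infty,\infty)$ everywhere and tends to this value at $\pm\infty$. It thus attains a maximum on $\mathbb R$ and on each closed half-line.

## 3 EEM for Outputs with Finitely Many Values

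**3.1 Moving the Two Classes Separately.** We begin with a comparison of two gaussian mixtures. Part b is where the restriction $\alpha\in[1,2]$ is essential to our argument.

**Lemma 1.** *Let $x_1\le\dots\le x_r$, and let $m_k,n_k\ge0$ satisfy $m_ln_k\ge m_kn_l$ for $k<l$. Put $M(z)=\sum_km_kK(z-x_k)$ and $N(z)=\sum_kn_kK(z-x_k)$.*

*a. If $z\ge z'$, then $M(z)N(z')\ge M(z')N(z)$.*

*b. If $M$ and $N$ are nonzero and $(m_k-n_k)x_k\ge0$ for every $k$, then for $z>0$,*

$$
\ell(M(z))-\ell(M(-z))\ge\ell(N(z))-\ell(N(-z)).
$$

**Proof.** See appendix A.

Suppose that the input space is divided into $m$ blocks. Block $i$ has probability $w_i>0$, and $\eta_i$ is the conditional probability of $T=1$ in it. For the moment, let the output depend on the label: in block $i$, class $1$ receives $s_i$ and class $-1$ receives $t_i$. The resulting error law is

$$
\mu_{s,t}=\sum_{i=1}^mw_i\big[\eta_i\,\delta_{s_i-1}+(1-\eta_i)\,\delta_{t_i+1}\big]. \tag{3.1}
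$$

Denote its smoothed density, potential, and functional by $p_{s,t}$, $g_{s,t}$, and $J(s,t)$. True outputs correspond to $s=t$.

**Lemma 2.** *Let $\eta_1<\dots<\eta_m$ and $s,t,u\in[-1,1]^m$, with $u_1\le\dots\le u_m$. For each $i$,*

$$
(1-\eta_i)^\alpha\,\frac{\partial J}{\partial s_i}(u,t)\ \ge\ \eta_i^\alpha\,\frac{\partial J}{\partial t_i}(s,u). \tag{3.2}
$$

The two derivatives are taken at different configurations. This freedom is what the next proof needs.

**Proof.** The derivatives are $w_i\eta_i\,g_{u,t}'(u_i-1)$ and $w_i(1-\eta_i)\,g_{s,u}'(u_i+1)$. If $\eta_i\in\{0,1\}$, both sides of inequality 3.2 vanish. Otherwise we must show that

$$
(1-\eta_i)^\beta g_{u,t}'(u_i-1)\ge\eta_i^\beta\,g_{s,u}'(u_i+1). \tag{3.3}
$$

Take $M(z)=(1-\eta_i)\,p_{u,t}(u_i-1+z)$ and $N(z)=\eta_i\,p_{s,u}(u_i+1+z)$. Their centers fall into three groups, listed here from left to right:

| Center | Weight in $M$ | Weight in $N$ |
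|---|---|---|
| $s_j-2-u_i$ | $0$ | $\eta_iw_j\eta_j$ |
| $u_j-u_i$ | $(1-\eta_i)w_j\eta_j$ | $\eta_iw_j(1-\eta_j)$ |
| $t_j+2-u_i$ | $(1-\eta_i)w_j(1-\eta_j)$ | $0$ |

The condition $m_ln_k\ge m_kn_l$ holds because the $\eta_j$ increase. In the middle group, the weights differ by $w_j(\eta_j-\eta_i)$, whose product with $u_j-u_i$ is nonnegative. The centers of the first group are nonpositive, and those of the last are nonnegative. Thus lemma 1b applies. Multiply its conclusion by $|K'(z)|$ and integrate over $z>0$. Since $\ell(cx)-\ell(cy)=c^\beta[\ell(x)-\ell(y)]$, equation 2.6 gives inequality 3.3. ∎

**3.2 The Ordering Theorem.**

**Definition 1.** *An output is ordered if it takes finitely many values $-1\le u_1<\dots<u_m\le1$, each with positive probability, and $P(T=1\mid f=u_i)$ is strictly increasing in $i$.*

**Theorem 1.** *Let $h>0$ and $\alpha\in[1,2]$. For every output $f$ with finitely many values, there is a nondecreasing function $\varphi$ such that $\varphi(f)$ is ordered and $H(\varphi(f))\le H(f)$.*

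**Proof.** We first pass to a label-dependent configuration and then remove the dependence on the label. Values of probability zero may be ignored. After adding a constant to $f$, we may assume that its potential $g$ has a global maximum at $0$.

*Step 1: Pooling.* Start with one block for each value $y$ of $f$, in increasing order. Let $\bar y$ be the point of $[-1,1]$ nearest to $y$. Give the block a pair $(a,b)$, where $a$ maximizes $g(a-1)$ over $a\le\bar y$ and $b$ maximizes $g(b+1)$ over $b\ge\bar y$.

Then $g(a-1)\ge g(y-1)$. Indeed, $y$ is a candidate for $a$ if $y\le1$, and otherwise $g(a-1)=g(0)$. Likewise, $g(b+1)\ge g(y+1)$. The pairs $(a_i,b_i)$ therefore have the following properties:

- $a_i\le b_i$, $a_i\le1$, and $b_i\ge-1$;
- $g(a_i-1)$ is nondecreasing in $i$, and $g(b_i+1)$ is nonincreasing in $i$;
- $\int g\,d\mu_{a,b}\ge\int g\,d\mu_f$.

Keeping $g$ fixed, we merge adjacent blocks by two rules, each of which preserves these properties.

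First, if $a_{i+1}\le b_i$, merge blocks $i$ and $i+1$ and give them the pair $(a_{i+1},b_i)$. No atom moves to a point with a smaller value of $g$.

Second, suppose that $\eta_i\ge\eta_{i+1}$. The function

$$
\tau\mapsto\tau\,[g(a_{i+1}-1)-g(a_i-1)]+(1-\tau)\,[g(b_{i+1}+1)-g(b_i+1)]
$$

is nondecreasing. If it is nonnegative at $\eta_i$, give block $i$ the pair of block $i+1$. Otherwise it is negative at $\eta_{i+1}$, and we give block $i+1$ the pair of block $i$. In both cases, $\int g\,d\mu_{a,b}$ does not decrease, and the two blocks can be merged.

When neither rule applies, the $m$ remaining blocks satisfy

$$
\eta_1<\dots<\eta_m,\qquad a_1\le b_1<a_2\le b_2<\dots<a_m\le b_m. \tag{3.4}
$$

By inequality 2.5, $J(a,b)\ge J(f)$.

*Step 2: Clipping.* Only $a_1$ can lie below $-1$, and only $b_m$ can lie above $1$. If $a_1<-1$, raise it continuously to $-1$. During this motion, $y=a_1-1$ is the leftmost atom, so the current density satisfies $p(y+z)\ge p(y-z)$ for $z>0$. By equation 2.6, $J$ does not decrease. Lower $b_m$ to $1$ in the same way if necessary. (This is an elementary case of the contraction principle studied by Aishwarya and Li, 2024.) Now $a,b\in[-1,1]^m$, and relations 3.4 still hold.

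*Step 3: Rounding.* For $k=0,\dots,m$, define

$$
u^k=(b_1,\dots,b_k,a_{k+1},\dots,a_m).
$$

Thus $u^0=a$ and $u^m=b$. By relations 3.4, each $u^k$ defines an ordered output that is a nondecreasing function of $f$. It remains to find $k$ with $J(u^k,u^k)\ge J(a,b)$. Put

$$
U_i=J(u^i,b)-J(u^{i-1},b),\qquad W_i=\max_{0\le k\le m}\big[J(u^k,u^i)-J(u^k,u^{i-1})\big].
$$

Passing from $(a,b)$ to $(u^k,b)$ and then to $(u^k,u^k)$ gives

$$
J(u^k,u^k)-J(a,b)\ge\sum_{i\le k}U_i-\sum_{i>k}W_i. \tag{3.5}
$$

Every vector on the segment from $u^{i-1}$ to $u^i$ is increasing. Integrate inequality 3.2 along this segment, with $t=b$ and with $s$ the vector attaining the maximum in $W_i$. We obtain

$$
(1-\pi_i)\,U_i\ge\pi_iW_i,\qquad \pi_i=\frac{\eta_i^\alpha}{\eta_i^\alpha+(1-\eta_i)^\alpha}. \tag{3.6}
$$

The $\pi_i$ increase with $i$, so there is a random index $k\in\{0,\dots,m\}$ with $P(k<i)=\pi_i$ for $i=1,\dots,m$. The mean of the right-hand side of inequality 3.5 is then $\sum_i[(1-\pi_i)U_i-\pi_iW_i]\ge0$. Hence some $k$ has the required property. ∎

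**3.3 The Potential of an Ordered Output.** An input with output $u$ contributes to the error law at $u-1$ and at $u+1$. If the potential were flat at both points, there would be no first-order gain from separating inputs with different posteriors. For ordered outputs, this never happens. Define

$$
S=\int_1^\infty|K'(z)|\,\lfloor z\rfloor\exp\!\Big(-\frac{\beta(z^2+8z)}{2h^2}\Big)dz,\qquad \kappa=\frac{2K(4)^\beta S}{h^2+4}. \tag{3.7}
$$

**Lemma 3.** *The potential of an ordered output satisfies $|g'(u-1)|+|g'(u+1)|\ge\kappa$ for all $u\in[-1,1]$.*

**Proof.** Write $p(z)=A(z+1)+B(z-1)$, where

$$
A(z)=\sum_jw_j\eta_jK(z-u_j),\qquad B(z)=\sum_jw_j(1-\eta_j)K(z-u_j).
$$

The ratio $R(z)=p(z-1)/p(z+1)$ is nondecreasing. This follows from lemma 1a with the three groups of centers $u_j-2$, $u_j$, and $u_j+2$, as in lemma 2.

To measure the growth of $R$, put $\theta=(1+e^{-4/h^2})/2$ and use the identity

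$$
K(z-2-x)\,K(z+2-x')=K(z-x)\,K(z-x')\,e^{-(4+2(x-x'))/h^2}.
$$

If $|x-x'|\le2$, the average of the last factor over the two orders of $x,x'$ is at most $e^{-4/h^2}\cosh(4/h^2)\le\theta$. If $x\ge x'$, that factor is at most $e^{-4/h^2}$. These observations give the first three of the following inequalities, and lemma 1a gives the fourth:

$$
\begin{aligned}
A(z-1)A(z+3)&\le\theta A(z+1)^2,\\
B(z-3)B(z+1)&\le\theta B(z-1)^2,\\
B(z-3)A(z+3)&\le e^{-4/h^2}A(z+1)B(z-1),\\
A(z-1)B(z+1)&\le A(z+1)B(z-1).
\end{aligned}
$$

Their sum is $p(z-2)p(z+2)\le\theta p(z)^2$, that is, $R(z+1)\ge R(z-1)/\theta$. Since $-\log\theta\ge1-\theta\ge2/(h^2+4)$,

$$
\log\frac{R(u+z)}{R(u-z)}\ge\frac{2\lfloor z\rfloor}{h^2+4},\qquad z>0. \tag{3.8}
$$

Now let $q_\pm(z)=p(u\pm1+z)/p(u\pm1)$. By equation 2.6,

$$
\frac{g'(u-1)}{p(u-1)^\beta}-\frac{g'(u+1)}{p(u+1)^\beta}
=\int_0^\infty|K'(z)|\Big\{\big[\ell(q_-(z))-\ell(q_+(z))\big]+\big[\ell(q_+(-z))-\ell(q_-(-z))\big]\Big\}dz. \tag{3.9}
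$$

We have $q_-(z)/q_+(z)=R(u+z)/R(u)$, so both brackets are nonnegative. All atoms lie within distance $4$ of $u\pm1$. Hence $p(u\pm1)\ge K(4)$ and $q_\pm(z)\ge e^{-(z^2+8|z|)/2h^2}$.

Finally, $\ell(x)-\ell(y)\ge y^\beta\log(x/y)$ for $x\ge y$. Together with inequality 3.8, this bounds the right-hand side of equation 3.9 below by $2S/(h^2+4)$. The left-hand side is at most $(|g'(u-1)|+|g'(u+1)|)/K(4)^\beta$. ∎

## 4 EEM for General Outputs

**4.1 Excess Entropy and Probability of Error.** The following is the main result.

**Theorem 2.** *Let $h>0$ and $\alpha\in[1,2]$, and set*

$$
C=\frac{(h^2+4)^2\,e^{16\beta/h^2}}{2h^2S^2}, \tag{4.1}
$$

*with $S$ as in equation 3.7. For every distribution of $(X,T)$ and every output $f$,*

$$
D(f)\le C\,\big(H(f)-H^*\big),\qquad P_e(f)-P^*\le2\sqrt{C\,\big(H(f)-H^*\big)}. \tag{4.2}
$$

**Proof.** By inequality 2.3, it suffices to prove the first bound. Suppose first that $f$ is ordered, with potential $g$. Define the bounded function

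$$
G=\eta\,g'(f-1)+(1-\eta)\,g'(f+1).
$$

By inequality 2.7, replacing $f$ with $f+G/L$ increases $\eta\,g(f-1)+(1-\eta)\,g(f+1)$ by at least $G^2/2L$ at every input. Inequality 2.5 then gives

$$
J^*-J(f)\ge\frac{\mathbb E\,G^2}{2L}. \tag{4.3}
$$

Condition on $f=u$, and put $x=g'(u-1)$ and $y=g'(u+1)$. Let $\bar\eta$ and $v$ be the conditional mean and variance of $\eta$, so that $v\le\bar\eta(1-\bar\eta)$. Then

$$
\mathbb E[G^2\mid f=u]=\big(\bar\eta x+(1-\bar\eta)y\big)^2+v(x-y)^2\ge v\,(|x|+|y|)^2.
$$

The inequality is immediate if $xy\le0$. If $xy>0$, the first square is at least $4\bar\eta(1-\bar\eta)xy\ge4vxy$.

Because $f$ is ordered, $\bar\eta$ increases with $u$, so the mean of $v$ is at least $D(f)$. Lemma 3 now yields $\mathbb E\,G^2\ge\kappa^2D(f)$. Combining this with inequalities 2.4 and 4.3 proves the bound with constant $2LK(0)^\beta/\kappa^2=C$.

For an arbitrary output, let $f_k=\lfloor kf\rfloor/k$, and let $\tilde f_k$ be the ordered output that theorem 1 produces from $f_k$. It is a nondecreasing function of $f$, so

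$$
D(f)\le D(\tilde f_k)\le C\,\big(H(\tilde f_k)-H^*\big)\le C\,\big(H(f_k)-H^*\big).
$$

By dominated convergence, $H(f_k)\to H(f)$. ∎

**4.2 The Minimizers.**

**Theorem 3.** *Let $h>0$ and $\alpha\in[1,2]$. For every distribution, $H^*$ is attained by an output with values in $[-1,1]$. If $f$ is any output with $H(f)=H^*$, then for all $x,x'$ in a set of probability one,*

$$
f(x)<f(x')\iff\eta(x)<\eta(x'). \tag{4.4}
$$

*Moreover, a rule of the form $f>c$ or $f\ge c$ has error exactly $P^*$.*

**Proof.** Quantization and theorem 1 provide a minimizing sequence $f_k$ with values in $[-1,1]$. Along a subsequence, $\mu_{f_k}$ converges weakly to a measure $\mu$, and $J(\mu)=J^*$ by dominated convergence. Let $g$ be the potential of $\mu$. Let $f^*(x)$ be the largest maximizer over $u\in[-1,1]$ of

$$
\eta(x)\,g(u-1)+(1-\eta(x))\,g(u+1). \tag{4.5}
$$

This is an upper semicontinuous, hence measurable, function of $\eta(x)$. We have $\int g\,d\mu_{f^*}\ge\int g\,d\mu_{f_k}\to\int g\,d\mu$. Inequality 2.5 gives $J(f^*)\ge J^*$.

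Now let $f$ be any minimizer, and let $g$ be its potential. Let $f_+$ be the largest maximizer of expression 4.5 over a compact interval containing the range of $f$. Then $\int g\,d\mu_{f_+}\ge\int g\,d\mu_f$, while $J(f_+)\le J(f)$. By inequality 2.5, the two integrals are equal and the two smoothed densities coincide.

Equality of the integrals shows that $f$ almost surely maximizes expression 4.5, so $f\le f_+$. Equality of the densities gives $\mathbb Ef=\mathbb Ef_+$. Thus $f=f_+$ almost surely, and $f$ is a function of $\eta$.

Conversely, theorem 2 gives $D(f)=0$. Choose nondecreasing $\psi_k$ with $\psi_k(f)\to\eta$ almost surely. Then $\psi=\limsup\psi_k$ is nondecreasing, and $\eta=\psi(f)$ almost surely. The two representations give equivalence 4.4, and $\psi(f)>1/2$ is a Bayes rule. ∎

**Example.** Let $X=\pm1$ with equal probabilities and $\eta=1/2+\gamma X$, with $\gamma>0$ small. Without smoothing, a constant output has discrete Shannon error entropy $\log2$. Any other output gives four error values with probabilities near $1/4$, and at most one pair of them coincides. Its entropy is therefore near $\frac32\log2$ or $2\log2$. Thus only constants minimize the discrete entropy, and no split of a constant attains the Bayes error. By theorem 3, every positive bandwidth removes this failure.

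**4.3 The Influence of the Bandwidth.** The bandwidth does not decide whether the Bayes error is attainable. It decides how accurately the entropy must be minimized. Let $C^*(h)$ be the least constant such that

$$
\big(P_e(f)-P^*\big)^2\le C^*(h)\,\big(H(f)-H^*\big)
$$

for all distributions and all outputs.

**Theorem 4.** *For Shannon's entropy and every $h>0$,*

$$
\frac1{33}\,(1+h^2)\,e^{1/h^2}\le C^*(h)\le202\,(1+h^2)\,e^{1/h^2}. \tag{4.6}
$$

*For $\alpha\in(1,2]$, one has $\alpha-o(1)\le h^2\log C^*(h)\le25\alpha-24+o(1)$ as $h\to0$. For every $\alpha\in[1,2]$ and $h>0$, the square root in inequality 4.2 cannot be replaced by a higher power, whatever the constant.*

**Proof.** See appendix B.

For small $h$, an output that is useless for classification can therefore have an entropy exponentially close to the minimum. This gives a worst-case reason for the large bandwidths favored in practice, although they are poor choices for density estimation.

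## 5 EEM Classifiers Learned from Data

**5.1 The Empirical Procedure.** Let $\mathcal F$ be a class of outputs with values in $[-1,1]$. For measurability, we assume that its members are pointwise limits of a countable subclass and that the choices below are measurable. Take two independent samples, each of $n$ independent copies of $(X,T)$.

1. On the first sample, let $\hat H(f)$ be the entropy 2.1 of the empirical law of $e_i=f(X_i)-T_i$. Choose $\hat f\in\mathcal F$ with $\hat H(\hat f)\le\inf_{\mathcal F}\hat H+1/n$.
2. On the second sample, choose $\hat c$ to minimize the number of errors of the rule $\hat f>c$, as in Stoller (1954).

Thus $\hat H$ is the entropy of the Parzen density of the errors. For $\alpha=2$, it is the usual criterion $-\log\big(n^{-2}\sum_{i,j}(K*K)(e_i-e_j)\big)$. With independent uniform signs $\sigma_i$, define

$$
\rho_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\sigma_if(X_i)\Big|.
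$$

**Theorem 5.** *Let $h>0$ and $\alpha\in[1,2]$. There is a constant $C_1$, depending only on $h$ and $\alpha$, such that for every distribution,*

$$
\mathbb E\,P_e(\hat f,\hat c)-P^*\le2\sqrt C\,\Big[\inf_{\mathcal F}H-H^*+C_1\big(\rho_n(\mathcal F)+n^{-1/2}\big)\Big]^{1/2}+\frac6{\sqrt n}. \tag{5.1}
$$

**Proof.** For measures on $[-2,2]$, the smoothed density lies between $K(|z|+2)$ and $K(0)$. On this range, $|\ell|$ is at most a constant times $1+z^2$. Also, $\int p^\alpha$ is bounded away from zero. Hence, for a constant $C_0$ depending on $h$ and $\alpha$,

$$
|H(\mu)-H(\nu)|\le C_0\int(1+z^2)\,|K*\mu-K*\nu|(z)\,dz. \tag{5.2}
$$

Let $\lambda(z)=\max_{|e|\le2}|K'(z-e)|$, so that $\int(1+z^2)\lambda(z)\,dz<\infty$. Fix $z$. The map $u\mapsto K(z-u+T)-K(z+T)$ vanishes at $0$ and is $\lambda(z)$-Lipschitz on $[-1,1]$. The variable $K(z+T)$ has standard deviation at most $\lambda(z)$.

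Symmetrization costs a factor of $2$. Composition with $\lambda$-Lipschitz maps vanishing at $0$ multiplies a Rademacher average by at most $2\lambda$ (Ledoux & Talagrand, 1991, theorem 4.12). The empirical and true smoothed densities therefore satisfy

$$
\mathbb E\sup_{\mathcal F}|\hat p_f(z)-p_f(z)|\le\lambda(z)\,\big(4\rho_n(\mathcal F)+n^{-1/2}\big).
$$

We also have $H(\hat f)\le\inf_{\mathcal F}H+1/n+2\sup_{\mathcal F}|\hat H-H|$. By inequality 5.2, $\mathbb EH(\hat f)-H^*$ is at most the bracket in inequality 5.1. Theorem 2 and Jensen's inequality then bound $\mathbb EP_e(\hat f)-P^*$ by the first term.

Given $\hat f$, each of the two types of error on the second sample is, as a function of $c$, an empirical distribution function or its complement. Its uniform deviation exceeds $t$ with probability at most $2e^{-2nt^2}$ (Massart, 1990), and so has mean at most $\sqrt{\pi/(2n)}$. The choice of $\hat c$ thus adds at most $4\sqrt{\pi/(2n)}<6/\sqrt n$. ∎

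**5.2 Multilayer Perceptrons.** For $X\in\mathbb R^d$, let $\mathcal F_n$ consist of the networks

$$
f(x)=\tanh\Big(\sum_{k=1}^{m_n}v_k\tanh(\omega_k\cdot x+c_k)\Big),\qquad\sum_k|v_k|\le r_n. \tag{5.3}
$$

**Theorem 6.** *Fix any $h>0$ and $\alpha\in[1,2]$. If $m_n\to\infty$, $r_n\to\infty$, and $r_n/\sqrt n\to0$, then the procedure of section 5.1, applied to $\mathcal F_n$, satisfies $\mathbb EP_e(\hat f,\hat c)\to P^*$ for every distribution on $\mathbb R^d\times\{-1,1\}$.*

**Proof.** A hidden unit is an average of $\pm1$-valued half-space classifiers, since $(1+\tanh)/2$ is a distribution function. Half-spaces have VC dimension $d+1$, so their Rademacher average is $O(\sqrt{d/n})$ (Devroye & Lugosi, 2001). The weight constraint and the contraction inequality give $\rho_n(\mathcal F_n)=O(r_n\sqrt{d/n})\to0$.

Let $f^*$ be a minimizer with values in $[-1,1]$. One-hidden-layer networks with a bounded nonconstant activation are dense in $L^1$ of every finite measure on $\mathbb R^d$ (Hornik, 1991). Applying this to $\operatorname{artanh}((1-\varepsilon)f^*)$ and letting $\varepsilon\to0$ shows that $\inf_{\mathcal F_n}\mathbb E|f-f^*|\to0$.

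Since $|p_f(z)-p_{f^*}(z)|\le\lambda(z)\,\mathbb E|f-f^*|$, inequality 5.2 gives $\inf_{\mathcal F_n}H\to H^*$. Theorem 5 completes the proof. ∎

## 6 Discussion and Conclusions

For two classes, a gaussian kernel, and entropy orders in $[1,2]$, EEM followed by a split of the output attains the Bayes error. No condition on the overlap or symmetry of the classes is needed, and the bandwidth need not tend to zero or to infinity. For a small bandwidth, the price is an exponentially large constant in the passage from entropy to error.

These results are compatible with the entropy maxima of Silva et al. (2006). There the output is binary, and the kernel smooths the input densities. Here the output is real valued, the kernel smooths the error, and the threshold is chosen by counting errors.

The guarantees concern global or nearly global minimizers, over families rich enough to approach $H^*$. They say nothing about local minima of a training algorithm. For Shannon's entropy, we analyzed the integral $-\int\hat p\log\hat p$. The resubstitution estimate $-n^{-1}\sum_i\log\hat p(e_i)$ is a different functional at fixed $h$ and is not covered. Orders outside $[1,2]$, the exact exponent in theorem 4 for $\alpha>1$, and the joint entropy of a multiclass error vector are also left open.

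## Appendix A: Proof of Lemma 1

For part a, expand

$$
M(z)N(z')-M(z')N(z)=\sum_{k<l}(m_ln_k-m_kn_l)\big[K(z-x_l)K(z'-x_k)-K(z'-x_l)K(z-x_k)\big].
$$

The ratio of the two products in the bracket is $e^{(z-z')(x_l-x_k)/h^2}\ge1$, so every term is nonnegative.

For part b, put $(x,y)=(M(z),M(-z))$ and $(x',y')=(N(z),N(-z))$. Part a gives $x/y\ge x'/y'$. Since $K(z-x_k)-K(z+x_k)$ has the sign of $x_k$, we also have $x-y\ge x'-y'$. These are the cases $\beta=0$ and $\beta=1$.

For $0<\beta<1$ and $x>y$, write

$$
\ell(x)-\ell(y)=(x-y)^\beta\,\chi(x/y),\qquad\chi(r)=\frac{r^\beta-1}{\beta(r-1)^\beta}.
$$

The function $\chi$ is positive and increasing on $(1,\infty)$, because

$$
(\log\chi)'(r)=\frac{\beta(1-r^{\beta-1})}{(r^\beta-1)(r-1)}>0.
$$

If $x'>y'$, then $x>y$, and both factors are at least as large for $(x,y)$ as for $(x',y')$. If $x<y$, the same argument applied to $(y',x')$ and $(y,x)$ gives the result. In the remaining case, $\ell(x)-\ell(y)\ge0\ge\ell(x')-\ell(y')$. ∎

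## Appendix B: Proof of Theorem 4

**B.1 Upper Bounds.** Theorem 2 gives $C^*\le4C$. For $\alpha=1$, we have $S=\sum_{k\ge1}K(k)$. If $h\le2$, the bound $S\ge K(1)$ gives

$$
C\le\pi(h^2+4)^2e^{1/h^2}\le16\pi(1+h^2)e^{1/h^2}.
$$

If $h\ge2$, then $S\ge\int_1^\infty K\ge1/2-K(0)>0.3$, so $C\le23h^2$. Since $64\pi<202$, the upper bound in inequality 4.6 follows.

For general $\alpha$, restrict the integral in equation 3.7 to $[1,1+h^2]$. This gives $S\ge\exp(-(1+9\beta+o(1))/2h^2)$ as $h\to0$. Hence $h^2\log C\le1+25\beta+o(1)$.

**B.2 Lower Bounds.** Use the example of section 4.2, in which the output $f=0$ has $P_e(f)-P^*=\gamma$. Up to a constant, every output has the form $\delta X$. By theorem 3, some minimizer has $|\delta|\le1$. Write $j(\delta,\gamma)$ for the corresponding value of $J$, and put $K_\pm(z)=K(z\pm1)$ and $p_0=(K_++K_-)/2$.

The value $j_0=j(0,\gamma)$ does not depend on $\gamma$. At $\gamma=0$, the density is the average of $p_0(\cdot-\delta)$ and $p_0(\cdot+\delta)$. Strict convexity then gives $j(\delta,0)<j_0$ for $\delta\ne0$. By compactness, the optimal $\delta$ tends to $0$ with $\gamma$.

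To second order in $(\delta,\gamma)$, the density is $p_0+\frac12\delta^2p_0''-\gamma\delta(K_+-K_-)'$. The function $j$ is smooth near the origin, and integration by parts gives

$$
j(\delta,\gamma)=j_0-\tfrac12\Lambda\delta^2+\Gamma\gamma\delta+o(\delta^2+\gamma^2), \tag{B.1}
$$

where

$$
\Lambda=\int p_0^{\beta-1}(p_0')^2,\qquad\Gamma=\int p_0^{\beta-1}p_0'\,(K_+-K_-).
$$

To evaluate $\Gamma$, put $\Delta=K_+-K_-$. From $\int(p_0^\beta\Delta)'=0$, we get $\alpha\Gamma=\int p_0^{\beta-1}(p_0'\Delta-p_0\Delta')$. Since $p_0'\Delta-p_0\Delta'=2K_+K_-/h^2$,

$$
\Gamma=\frac{2K(1)^\alpha}{\alpha h^2}\int e^{-\alpha z^2/2h^2}\cosh(z/h^2)^{\alpha-2}\,dz>0. \tag{B.2}
$$

The optimal $\delta$ satisfies $j(\delta,\gamma)\ge j_0$, so equation B.1 forces $\delta=O(\gamma)$. Maximizing the quadratic gives $J^*-j_0=\Gamma^2\gamma^2/(2\Lambda)+o(\gamma^2)$. With $V=\int p_0^\alpha$, it follows that

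$$
H(0)-H^*=\frac{\alpha\Gamma^2}{2\Lambda V}\,\gamma^2+o(\gamma^2),\qquad\text{and hence}\qquad C^*\ge\frac{2\Lambda V}{\alpha\Gamma^2}. \tag{B.3}
$$

The excess error is $\gamma$ and the excess entropy is of order $\gamma^2$, so the square root cannot be improved.

For $\alpha=1$, we have $V=1$. The Cauchy–Schwarz inequality gives $\Lambda\ge(\int|p_0'|)^2\ge(2\max p_0)^2\ge K(0)^2$. Dropping either factor of the integrand in equation B.2 gives $\Gamma\le2K(1)\min(\pi,\sqrt{2\pi}/h)$. Therefore

$$
C^*\ge e^{1/h^2}\max\Big(\frac1{2\pi^2},\frac{h^2}{4\pi}\Big)\ge\frac{(1+h^2)\,e^{1/h^2}}{2\pi^2+4\pi},
$$

and $2\pi^2+4\pi<33$.

For general $\alpha$, the same argument gives $\Lambda\ge(\int p_0^{\beta/2}|p_0'|)^2\ge(K(0)/2)^{2+\beta}$. For small $h$, $p_0$ has mass at least $1/2$ on $[-2,2]$, so $V$ stays bounded away from zero by Hölder's inequality. Finally, $\Gamma\le2\sqrt{2\pi}\,K(1)^\alpha/h$. Relation B.3 now gives $h^2\log C^*\ge\alpha-o(1)$. ∎
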